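\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\def\calD{\mathcal D}
\def\calH{\mathcal H}
\def\calI{\mathcal I}
\def\calK{\mathcal K}
\def\calU{\mathcal U}
\def\calV{\mathcal V}
\def\calW{\mathcal W}
\def\calX{\mathcal X}
\def\R{\mathbb R}
\def\C{\mathbb C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Eigenvectors certifying a minimal completion]{The number of eigenvectors that certify a minimal Hermitian completion}
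\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\calW$ be a real subspace of Hermitian matrices of dimension $r$. Bottazzi and Varela proved that $A$ has minimal spectral norm in $A+\calW$ if and only if this is certified by at most $r+1$ eigenvectors of $A$. The Barvinok--Pataki bound reduces this number to $\sqrt{2r+2}$. We improve both bounds by means of the order $\nu$ of $A$, the least number of eigenvalues of modulus at least $\|A\|$ of a matrix in $A+\calW$. For each of the eigenvalues $\pm\|A\|$, at most $\lfloor\sqrt{r+\nu^2}\rfloor-\nu+1$ eigenvectors are needed. This is exact for $\nu=1$, and optimal for all $r$ and $\nu$ up to rounding and a factor $1+\sqrt2$. For completions of the diagonal, we show that the worst-case number of eigenvectors is of order $r/(\nu+\sqrt r)$, and that its maximum over $\nu$ is exactly $\lfloor\sqrt{2r+2}\rfloor$. For every $A$ and $l$ we also compute the least dimension of a subspace that forces $l$ eigenvectors. An application to max-min formulas for the distance to a matrix subspace is included.
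\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fix a real subspace $\calW$, of dimension $r$, of the space $M_n^h(\C)$ of Hermitian matrices, and write $\|\cdot\|$ for the spectral norm. A nonzero $A\in M_n^h(\C)$ is \emph{$\calW$-minimal} if
\[
\|A\|\leq\|A+W\|\quad\text{for every }W\in\calW .
\]
If $\calW$ consists of the Hermitian matrices supported on a given set of positions, these are the completions of least norm of a partial matrix whose entries at those positions are free.

Minimality was characterized in \cite{alrv} for the real diagonal matrices and in \cite{BV1} for unital C$^*$-subalgebras. For an arbitrary subspace, the main theorem of Bottazzi and Varela \cite[Theorem 5.9]{BV} states that $A$ is $\calW$-minimal if and only if there are unit vectors $v_i$, signs $\varepsilon_i$ and convex weights $\omega_i$ such that
\begin{equation}\label{cert}
Av_i=\varepsilon_i\|A\|v_i\quad(1\leq i\leq l),\qquad
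\sum_{i=1}^l\omega_i\varepsilon_i\langle Wv_i,v_i\rangle=0\quad(W\in\calW),
\end{equation}
with $l\leq r+1$. It also expresses this condition through moments, subdifferentials and norm one functionals. The number $r+1$ is that of Carath\'eodory's theorem, as in \cite{singer,FLT}. The rank reduction of Barvinok and Pataki \cite{Ba95,Pa}, in its complex block form \cite{HP}, does better. If $p$ of the signs are positive and $q$ are negative, it achieves $p^2+q^2\leq r+1$, and hence $l\leq\sqrt{2r+2}$.

Here we ask how many eigenvectors are really needed in \eqref{cert}. The answer involves a second parameter. We call \emph{order} of $A$ the least number of eigenvalues of modulus at least $\|A\|$ of a matrix in $A+\calW$, so that the minimal matrices are those of positive order. A large order forces large eigenspaces, and yet it shortens the certificate. For $r=10^4$ and order $10^3$, the two bounds above give $10001$ and $141$ eigenvectors, while ours gives $10$.

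Our contributions are the following.
\begin{itemize}
\item \emph{Characterization with few eigenvectors} (Theorem \ref{main}). If $A$ has order at least $\nu\geq1$, then \eqref{cert} holds with
\[
\max\{p,q\}\leq\lfloor\sqrt{r+\nu^2}\rfloor-\nu+1,\qquad
p+q\leq\lfloor\sqrt{2r+2\nu^2}\rfloor-\nu+1 .
\]
The Barvinok--Pataki values are the case $\nu=1$. The order is itself described by moments (Proposition \ref{order}).
\item \emph{The exact number for each matrix} (Theorem \ref{exact}). Given $A$ and $l$, we find the least dimension of a subspace for which $A$ is minimal and at least $l$ eigenvectors are necessary.
\item \emph{Optimality for every order} (Proposition \ref{general}). The first bound above is optimal up to rounding and a factor $1+\sqrt2$. Both are asymptotically exact when $\nu=o(\sqrt r)$. We do not determine the best constant in the remaining range.
\item \emph{Completions of the diagonal} (Proposition \ref{diag1} and Theorem \ref{diag2}). In the setting of \cite{alrv}, where $r=n$, each pair $p,q\geq1$ with $p^2+q^2\leq n+1$ is forced by some minimal matrix. Among matrices of order at least $\nu$, the worst-case number of eigenvectors is $n/(\nu+\sqrt n)$ up to absolute constants.
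\end{itemize}

Several ingredients come from earlier work. Lemma \ref{witness} is contained in \cite{BV} and Lemma \ref{BP} is the Barvinok--Pataki argument; their short proofs are recalled. The idea that quadratic forms have a common zero when all their combinations have large index goes back to Agrachev \cite{Agr,AL}. Applied to $k$ copies of the space, it accounts for the term $2k\nu$ of our threshold $k^2+2k\nu>r$, but not for the term $k^2$. We obtain the sum by a second-order argument modelled on the count of negative eigenvalues at critical points of Burer--Monteiro factorizations by Boumal, Voroninski and Bandeira \cite[Theorem 3.4]{BVB}; no smoothness hypothesis is needed here. An inequality of the same shape, for a different property of subspaces and with a minimal rank in place of $\nu$, appears in \cite[Theorem 16]{UQT}. When only one of $\pm\|A\|$ is an eigenvalue, Theorem \ref{exact} amounts to a theorem of Bohnenblust, Au-Yeung and Poon, and Barvinok (see \cite{AP,Ba01}), and we adapt Barvinok's topological proof. Proposition \ref{general} uses a variant of the antidiagonal construction of Chen et al.\ \cite{chen}.

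Section \ref{sec:order} introduces witnesses and the order. The rank estimates are proved in Section \ref{sec:rank} and turned into characterizations of minimality in Section \ref{sec:char}. The lower bounds and the application to max-min formulas are in Section \ref{sec:ex}.

\section{Witnesses and the order of a minimal matrix}\label{sec:order}

Throughout, $A\in M_n^h(\C)$ is nonzero and eigenvalues are counted with multiplicity. Put
\[
S_\pm=\ker(A\mp\|A\|I),\qquad S=S_+\oplus S_-,\qquad a=\dim S_+,\qquad b=\dim S_- ,
\]
and let $P_\pm$ be the orthogonal projections onto $S_\pm$. For $T=T_+\oplus T_-$ with $T_\pm\subseteq S_\pm$, let $\calH(T)$ be the real space of Hermitian operators $X_+\oplus X_-$ on $S$ with $\ran X_\pm\subseteq T_\pm$. It has dimension $(\dim T_+)^2+(\dim T_-)^2$, and we give it the trace inner product, with norm $\|\cdot\|_F$. Let
\[
\calD=\{\rho\in\calH(S):\ \rho\geq0,\ \tr\rho=1\}.
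\]
The \emph{type} of $\rho=\rho_+\oplus\rho_-$ is the pair of ranks of $\rho_+$ and $\rho_-$. For $W\in M_n^h(\C)$ we set
\[
\widehat W=(P_+WP_+-P_-WP_-)|_S\in\calH(S),\qquad \widehat\calW=\{\widehat W:\ W\in\calW\}.
\]

\begin{definition}
A \emph{witness} for $(A,\calW)$ is a Hermitian matrix $F$ of trace norm one such that $\tr(FA)=\|A\|$ and $\tr(FW)=0$ for all $W\in\calW$. The least rank of a witness is denoted by $\ell(A,\calW)$.
\end{definition}

If a witness exists, then $\|A\|=\tr(F(A+W))\leq\|A+W\|$ for all $W\in\calW$, so $A$ is $\calW$-minimal.

\begin{lemma}\label{witness}
The witnesses are the matrices $\rho_+-\rho_-$, where $\rho\in\calD$ is orthogonal to $\widehat\calW$. Moreover, $\ell(A,\calW)$ is the least $l$ for which \eqref{cert} can be satisfied.
\end{lemma}

\begin{proof}
Let $F=\sum\omega_i\varepsilon_iv_iv_i^*$ with $v_i$ orthonormal, $\varepsilon_i=\pm1$, $\omega_i>0$ and $\sum\omega_i=1$. Then $\tr(FA)=\|A\|$ if and only if $Av_i=\varepsilon_i\|A\|v_i$ for all $i$. In that case $\rho=\sum\omega_iv_iv_i^*$ belongs to $\calD$, $F=\rho_+-\rho_-$ and $\tr(FW)=\tr(\rho\widehat W)$. This proves the first assertion, and shows that a witness of rank $l$ gives \eqref{cert}. Conversely, \eqref{cert} gives the element $\sum\omega_iv_iv_i^*$ of $\calD$, which has rank at most $l$ and is orthogonal to $\widehat\calW$.
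\end{proof}

The type of the witness $\rho_+-\rho_-$ will mean the type of $\rho$.

\begin{definition}
The \emph{order} $\ord(A,\calW)$ is the minimum, over $W\in\calW$, of the number of eigenvalues $\lambda$ of $A+W$ with $|\lambda|\geq\|A\|$.
\end{definition}

By the Eckart--Young theorem, $\ord(A,\calW)\geq\nu$ means that $\|A+W+R\|\geq\|A\|$ for all $W\in\calW$ and all $R$ of rank less than $\nu$. Thus the order measures how well minimality resists corrections of low rank.

Fix an orthonormal basis $B^1,\dots,B^r$ of $\calW$. As in \cite{BV}, the \emph{moment} of a subspace $T\subseteq\C^n$ is
\[
m_T=\conv\{(\langle B^jv,v\rangle)_{j=1}^r:\ v\in T,\ \|v\|=1\},
\]
which is empty if $T=\{0\}$.

We shall use the first-order perturbation formula \cite[Theorem II.5.4]{kato}. If $M(t)$ is a differentiable family of Hermitian matrices and $\lambda$ is an eigenvalue of $M(0)$, then the eigenvalues of $M(t)$ near $\lambda$ are $\lambda+t\mu+o(t)$, where $\mu$ runs over the eigenvalues of the compression of $M'(0)$ to $\ker(M(0)-\lambda I)$.

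\begin{proposition}\label{order}
For an integer $\nu\geq1$, the following are equivalent:
\begin{enumerate}
\item $\ord(A,\calW)\geq\nu$.
\item Every element of $\widehat\calW$ has at least $\nu$ nonnegative eigenvalues on $S$.
\item $0\in\conv(m_{T_+}\cup-m_{T_-})$ for all subspaces $T_\pm\subseteq S_\pm$ with $\dim T_++\dim T_->a+b-\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(1)\Rightarrow(2)$ For small $t>0$, the eigenvalues of $A+tW$ near $\pm\|A\|$ have moduli $\|A\|+t\mu+o(t)$, where $\mu$ runs over the eigenvalues of $\widehat W$. The other eigenvalues have modulus less than $\|A\|$. So at least $\nu$ of the numbers $\mu$ are nonnegative.

$(2)\Rightarrow(1)$ Given $W$, there are $T_\pm\subseteq S_\pm$, of total dimension at least $\nu$, such that the form of $\pm W$ is nonnegative on $T_\pm$. By the Courant--Fischer theorem, $A+W$ has at least $\dim T_+$ eigenvalues in $[\|A\|,\infty)$ and at least $\dim T_-$ in $(-\infty,-\|A\|]$.

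$(2)\Leftrightarrow(3)$ By strict separation, $0\notin\conv(m_{T_+}\cup-m_{T_-})$ if and only if some element of $\widehat\calW$ is negative definite on $T_+\oplus T_-$. An element of $\calH(S)$ is negative definite on such a subspace of dimension greater than $a+b-\nu$ exactly when it has fewer than $\nu$ nonnegative eigenvalues.
\end{proof}

For $\nu=1$, item (3) is the moment criterion of \cite[Theorem 5.9]{BV}. Since $\calW=-\calW$, item (2) can equally be stated with nonpositive eigenvalues.

\section{Density matrices of small rank}\label{sec:rank}

In this section $\calV$ is a real subspace of $\calH(S)$ and $\Pi$ is the orthogonal projection onto $\calV$. We put
\[
\calK=\{\rho\in\calD:\ \Pi\rho=0\},\qquad \Psi(X)=(\tr X,\Pi X)\in\R\times\calV .
\]

\begin{lemma}[Barvinok--Pataki]\label{BP}
Let $\rho\in\calD$.
\begin{enumerate}
\item If $X\in\calH(\ran\rho)$ is nonzero and $\tr X=0$, then for some $t>0$ the operator $\rho+tX$ belongs to $\calD$ and has smaller rank than $\rho$.
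\item If $\rho\in\calK$, there is $\rho'\in\calK$ with $\ran\rho'\subseteq\ran\rho$ such that $\Psi$ is injective on $\calH(\ran\rho')$. Its type $(p,q)$ satisfies $p^2+q^2\leq\dim\calV+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), $X$ has a negative eigenvalue, and we take the largest $t$ with $\rho+tX\geq0$. In (2), take $\rho'$ of least rank among the elements of $\calK$ with range in $\ran\rho$, and apply (1) to the kernel of $\Psi$.
\end{proof}

The next result is our main tool. Besides the perturbations of Lemma \ref{BP}, which preserve the range of $\rho$, it uses perturbations that tilt this range. A set $\calI$ of pairs of nonnegative integers is called \emph{hereditary} if it is closed under decreasing either coordinate. We write $\calD_\calI$ for the set of elements of $\calD$ with type in $\calI$.

\begin{proposition}\label{key}
Suppose that every element of $\calV$ has at least $\nu$ nonpositive eigenvalues. Let $\calI$ be hereditary, with $\calD_\calI\neq\emptyset$ and $\calD_\calI\cap\calK=\emptyset$. Then there are $(p,q)\in\calI$ and integers $\nu_\pm\geq0$, with $\nu_++\nu_-\geq\nu$, such that:
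\begin{enumerate}
\item $(p+1,q)\notin\calI$ if $\nu_+>0$, and $(p,q+1)\notin\calI$ if $\nu_->0$;
\item $\dim\calV\geq p^2+q^2+2p\nu_++2q\nu_-$.
\end{enumerate}
\end{proposition}

\begin{proof}
The set $\calD_\calI$ is compact, so $\|\Pi\rho\|_F^2$ attains a minimum $\mu>0$ on it. Let $\rho$ be a minimizer of least rank, with type $(p,q)$ and range $R=R_+\oplus R_-$. Put
\[
L=\Pi\rho-\mu I_S\in\calH(S).
\]
Since $\tr(\rho\,\Pi\rho)=\mu$, we have $\tr(L\rho)=0$ and
\begin{equation}\label{var}
0\leq\|\Pi\sigma\|_F^2-\|\Pi\rho\|_F^2=2\tr(L\sigma)+\|\Pi(\sigma-\rho)\|_F^2\qquad(\sigma\in\calD_\calI).
\end{equation}
Let $N=N_+\oplus N_-$ be the spectral subspace of $L$ for $(-\infty,0)$, and let $\nu_\pm=\dim N_\pm$. As $\Pi\rho\in\calV$ and $\mu>0$, we have $\nu_++\nu_-\geq\nu$.

Apply \eqref{var} to $(I-tL)\rho(I-tL)$, divided by its trace, for small $t>0$. It gives $0\leq-4t\tr(L\rho L)+O(t^2)$, whence $L\rho=0$. Therefore $L$ vanishes on $R$, and $R\perp N$.

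(1) Suppose that $\nu_+>0$ and $(p+1,q)\in\calI$. For a unit vector $z\in N_+$, inequality \eqref{var} with $\sigma=(1-t)\rho+tzz^*$ gives $0\leq2t\langle Lz,z\rangle+O(t^2)$. This is false for small $t>0$. The other case is symmetric.

(2) Consider the operators
\[
\Delta=X+Z+Z^*,\qquad X\in\calH(R),\quad Z=Z_+\oplus Z_-,\quad Z_\pm:R_\pm\to N_\pm\ \text{linear},
\]
where $Z$ is extended by zero on $S\ominus R$. Since $R\perp N$, they form a real subspace of $\calH(S)$ of dimension $p^2+q^2+2p\nu_++2q\nu_-$. If (2) fails, some such $\Delta\neq0$ satisfies $\Pi\Delta=0$. Because $L$ is Hermitian and vanishes on $R$,
\[
0=\tr(L\Delta)=\tr(\Delta\,\Pi\rho)-\mu\tr\Delta=-\mu\tr\Delta ,
\]
so $\tr\Delta=0$.

If $Z=0$, Lemma \ref{BP}(1) gives a minimizer $\rho+tX\in\calD_\calI$ of smaller rank, which is impossible. So $Z\neq0$. For small $t$, the operator $\rho+tX$ is positive definite on $R$. Taking inverses on $R$, define
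\[
M_t=(\rho+tX+tZ)(\rho+tX)^{-1}(\rho+tX+tZ)^*=\rho+t\Delta+t^2Z(\rho+tX)^{-1}Z^* .
\]
This is a positive semidefinite element of $\calH(S)$ of type $(p,q)$, with trace $1+O(t^2)$. Hence $\sigma_t=M_t/\tr M_t$ belongs to $\calD_\calI$, and $\Pi(\sigma_t-\rho)=O(t^2)$. Now \eqref{var} gives
\[
0\leq2t^2\tr(LZ\rho^{-1}Z^*)+O(t^3).
\]
But $Z\rho^{-1}Z^*$ is nonzero, positive semidefinite and has range in $N$, so this trace is negative. This contradiction proves (2).
\end{proof}

\section{Characterizations with few eigenvectors}\label{sec:char}

We can now state the main theorem. The choice $\nu=1$ is always allowed in it, so it applies to every matrix $A=A_0+W_0$ covered by \cite[Theorem 5.9]{BV}.

\begin{theorem}\label{main}
Let $\calW\subseteq M_n^h(\C)$ be a real subspace of dimension $r$, let $A\in M_n^h(\C)$ be nonzero, and let $\nu$ be an integer with $1\leq\nu\leq\max\{1,\ord(A,\calW)\}$. The following are equivalent:
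\begin{enumerate}
\item $A$ is $\calW$-minimal.
\item There is a witness whose type $(p,q)$ satisfies
\begin{equation}\label{bounds}
\begin{gathered}
\max\{p,q\}\leq\lfloor\sqrt{r+\nu^2}\rfloor-\nu+1,\\
p+q\leq\lfloor\sqrt{2r+2\nu^2}\rfloor-\nu+1,\qquad p^2+q^2\leq r+1 .
\end{gathered}
\end{equation}
\item Condition \eqref{cert} holds with $p$ orthonormal eigenvectors for $\|A\|$ and $q$ orthonormal eigenvectors for $-\|A\|$, where $(p,q)$ satisfies \eqref{bounds}.
\end{enumerate}
In that case
\begin{equation}\label{simple}
\ell(A,\calW)\leq\min\Big\{\sqrt{2r+2},\ \ 2+\frac{2r}{\nu+\sqrt{r+\nu^2}}\Big\},
\end{equation}
and if $r\leq2\nu$, at most one eigenvector of each sign is needed.
\end{theorem}

\begin{proof}
$(2)\Rightarrow(3)\Rightarrow(1)$ These follow from Lemma \ref{witness} and its proof.

$(1)\Rightarrow(2)$ Minimality gives $\ord(A,\calW)\geq\nu$. By Proposition \ref{order}, every element of $\calV=\widehat\calW$ has at least $\nu$ nonpositive eigenvalues, and $\dim\calV\leq r$. Let $k$ and $h$ be the right-hand sides of the first two inequalities in \eqref{bounds}. They are positive integers with
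\[
(k+\nu)^2>r+\nu^2,\qquad (h+\nu)^2>2r+2\nu^2 .
\]
The set $\calI=\{(p,q):\ p\leq k,\ q\leq k,\ p+q\leq h\}$ is hereditary, and $\calD_\calI\neq\emptyset$. Suppose that $\calD_\calI\cap\calK=\emptyset$, and take $p,q,\nu_\pm$ from Proposition \ref{key}. There are two cases.
\begin{itemize}
\item If $p+q<h$, then $\nu_+>0$ forces $p=k$, and $\nu_->0$ forces $q=k$. At least one of $\nu_\pm$ is positive, so
\[
r\geq k^2+2k(\nu_++\nu_-)\geq(k+\nu)^2-\nu^2>r .
\]
\item If $p+q=h$ and, say, $p\leq q$, then
\[
r\geq p^2+q^2+2p\nu=(p+\nu)^2+q^2-\nu^2\geq\tfrac12(h+\nu)^2-\nu^2>r .
\]
\end{itemize}
Both are absurd, so there is $\rho\in\calD_\calI\cap\calK$. Lemma \ref{BP}(2) replaces it by an element of $\calD_\calI\cap\calK$ that also satisfies the third inequality, and Lemma \ref{witness} gives the witness.

Finally, \eqref{simple} follows from $(p+q)^2\leq2(p^2+q^2)$ and $p+q\leq2k$, and $k=1$ when $r\leq2\nu$.
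\end{proof}

We next fix $A$ and let the subspace vary. For $1\leq l\leq a+b$, let $r_l(A)$ be the least dimension of a subspace $\calW$ such that $A$ is $\calW$-minimal and $\ell(A,\calW)\geq l$. Put
\[
c_l=\min\{p^2+q^2:\ p+q=l,\ 0\leq p\leq a,\ 0\leq q\leq b\},
\]
where $p$ and $q$ are integers. This number increases strictly with $l$.

\begin{theorem}\label{exact}
We have $r_l(A)=c_l-1$ in each of the following cases:
\begin{enumerate}
\item $l=a+b$ or $l=1$;
\item $l=2$ and $ab\neq0$;
\item $l=3$, $ab\neq0$ and $2\in\{a,b\}$.
\end{enumerate}
In all other cases $r_l(A)=c_l$.
\end{theorem}

\begin{proof}
Every subspace $\calV\subseteq\calH(S)$ equals $\widehat\calW$ for some $\calW$ of the same dimension. So $r_l(A)$ is the least dimension of a subspace $\calV$ for which $\calK$ is nonempty and all its elements have rank at least $l$.

\emph{Upper bounds.} Let $(p,q)$ attain $c_l$, and take $T=T_+\oplus T_-$ with these dimensions. The traceless elements of $\calH(T)$ and the projection onto $S\ominus T$ span a space $\calV$ of dimension $c_l$, or $c_l-1$ if $l=a+b$. The only element of $\calK$ is the projection onto $T$ divided by $l$.

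For $l=1$ take $\calV=\{0\}$. In case (2), $c_2=2$, and $\calV=\R(P_+-P_-)$ forces $\tr\rho_\pm=\frac12$. In case (3), say with $b=2$, we have $c_3=5$. Adding to $\R(P_+-P_-)$ the traceless Hermitian operators on $S_-$ gives a space of dimension $4$, for which $\calK$ is defined by $\tr\rho_+=\frac12$ and $\rho_-=\frac14P_-$.

\emph{Lower bounds.} Suppose that $\calK\neq\emptyset$ and that all its elements have rank at least $l$. By Lemma \ref{BP}(2) there is $\rho\in\calK$, of type $(p,q)$ and range $R=R_+\oplus R_-$, such that $\Psi$ is injective on $\calH(R)$. Then
\[
c_l\leq c_{p+q}\leq p^2+q^2\leq\dim\calV+1 ,
\]
so $r_l(A)\geq c_l-1$. Assume that $\dim\calV=c_l-1$ and that none of (1)--(3) holds. Then $p+q=l$, the pair $(p,q)$ attains $c_l$, and $\Psi:\calH(R)\to\R\times\calV$ is bijective.

We claim that $2\leq p<a$ or $2\leq q<b$. Since $l<a+b$, we may suppose $p<a$. Then $q\leq p+1$, as otherwise $(p+1,q-1)$ would have a smaller sum of squares. If $p\leq1$, the exclusion of (1) and (2) leaves only $(p,q)=(1,2)$, and the exclusion of (3) gives $b>2$. This proves the claim, and by symmetry we assume $2\leq p<a$.

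Take a unit vector $z\in S_+\ominus R_+$, and put $T_+=R_+\oplus\C z$ and $T=T_+\oplus R_-$. The affine space
\[
\mathcal A=\{Y\in\calH(T):\ \Psi(Y)=(1,0)\}
\]
has dimension $2p+1$. Choose $X\in\calH(R)$ with $\Psi(X)=\Psi(zz^*)$. The point $\rho+t(zz^*-X)$ of $\mathcal A$ is positive definite on $T$ for small $t>0$, and is not positive semidefinite for $t<0$. Hence $\calK\cap\mathcal A$ is a compact convex set with nonempty interior in $\mathcal A$. Its boundary $\Sigma$ is homeomorphic to the sphere of dimension $2p$ and contains $\rho$.

Every $\sigma\in\Sigma$ is singular on $T$ and has rank at least $l=\dim T-1$. Its kernel in $T$ is therefore a line, contained in $T_+$ or in $R_-$, which depends continuously on $\sigma$. Since $\Sigma$ is connected and the kernel of $\rho$ is $\C z$, this line always lies in $T_+$. Distinct points $\sigma,\sigma'\in\Sigma$ have distinct kernels, for otherwise Lemma \ref{BP}(1), applied to $\sigma$ and $\sigma'-\sigma$, would give an element of $\calK$ of rank less than $l$.

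We have obtained a continuous injection of the $2p$-sphere into $\C P^p$. By invariance of domain its image is open, and it is also compact, so the map is a homeomorphism. This is impossible for $p\geq2$, because $H^2(\C P^p)\neq0$.
\end{proof}

\section{Sharpness, examples and applications}\label{sec:ex}

\begin{example}\label{small}
Let $A=I_N$ and let $\calW$ be the traceless Hermitian matrices. The only witness is $I_N/N$, of rank $\sqrt{r+1}$. Appending zero rows and columns with free diagonal entries increases $r$ and does not change the witnesses. So for $\nu=1$ the first bound in \eqref{bounds} is attained for every $r$.

For $\nu=2$, identify $\C^4$ with the pairs of quaternions $(x,y)$, with complex scalars acting on the right. Let $\calW$ be spanned by the five Hermitian forms given by $|x|^2-|y|^2$ and the four real components of $x\bar y$. These are the forms of the traceless quaternionic Hermitian $2\times2$ matrices, so each nonzero element has two positive and two negative eigenvalues on $\C^4$. They have no common zero except the origin. Thus $\ord(I_4,\calW)=2$ and no witness has rank one. The condition $r\leq2\nu$ of Theorem \ref{main} is therefore exact for $\nu=1$ and $\nu=2$.
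\end{example}

Below we use the following standard dimension count. If a semialgebraic family of subsets of $\R^d$, each of codimension at least $c$, is indexed by a set of dimension less than $c$, then its union has measure zero.

\begin{proposition}\label{general}
For all integers $r,\nu\geq1$ there are $N$ and a subspace $\calW\subseteq M_N^h(\C)$ of dimension $r$ such that $\ord(I_N,\calW)\geq\nu$ and every witness has type $(p,0)$ with
\[
p>\Big(\sqrt{\nu+\sqrt r}-\sqrt\nu\Big)^2\geq\frac{\sqrt{r+\nu^2}-\nu}{1+\sqrt2}.
\]
\end{proposition}

\begin{proof}
Let $t=\lceil\sqrt r\rceil$ and $N=2\nu+t-1$. Let $\calU$ be the space of matrices $X\in M_N^h(\C)$ with zero diagonal such that
\[
\sum_{i<j,\ i+j=s}i^eX_{ij}=0\qquad\text{for all }s\text{ and all integers }0\leq e\leq\nu-2 .
\]
Since Vandermonde matrices are invertible, the entries with $j-i\geq2\nu-1$ can be chosen freely and determine the others. Hence $\dim_\R\calU=t(t+1)\geq r$. For the same reason, a nonzero antidiagonal has at least $\nu$ nonzero entries above the diagonal.

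Let $X\in\calU$ be nonzero, and let $i+j=s$ be its first nonzero antidiagonal. Choose $i_1<\dots<i_\nu<s/2$ with $X_{i_g,s-i_g}\neq0$. The principal submatrix on the indices $i_g$ and $s-i_g$ has the form $\begin{psmallmatrix}0&C\\C^*&*\end{psmallmatrix}$, with $C$ triangular and invertible. It has $\nu$ positive and $\nu$ negative eigenvalues, so by interlacing $X$ has at least $\nu$ positive eigenvalues.

Take $r$ independent elements of $\calU$. By compactness of the unit sphere of $\R^r$, for every nearby $r$-tuple in $M_N^h(\C)$ all nontrivial combinations still have at least $\nu$ positive eigenvalues. The span $\calW$ of such a tuple has dimension $r$, and $\ord(I_N,\calW)\geq\nu$ by Proposition \ref{order}.

The density matrices of rank $p$ form a set of dimension $p(2N-p)-1$, and orthogonality to any one of them imposes $r$ independent conditions on the tuple. We can therefore choose the tuple so that the rank $p$ of every witness satisfies $p(2N-p)>r$. As $N\leq N':=2\nu+\sqrt r$, this gives
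\[
p>N'-\sqrt{N'^2-r}=\Big(\sqrt{\nu+\sqrt r}-\sqrt\nu\Big)^2 .
\]
With $x=\sqrt r/\nu$, the remaining inequality reads $(1+\sqrt{1+x})^2\leq(1+\sqrt2)(1+\sqrt{1+x^2})$. The left side is concave, the right side is convex, and they have the same value and derivative at $x=1$.
\end{proof}

\begin{remark}
If $\nu=o(\sqrt r)$, this lower bound is $(1-o(1))\sqrt r$, so the first inequality in \eqref{bounds} is asymptotically exact. The same is true of the second. Take $A=I_N\oplus-I_N$ and the subspace $(\calW\oplus\calW)+\R I_{2N}$, of dimension $2r+1$. For $W_1,W_2\in\calW$, one of $W_1+tI$ and $-(W_2+tI)$ has at least $\nu$ nonnegative eigenvalues, according to the sign of $t$, so the order is at least $\nu$. Both parts of a witness are nonzero and orthogonal to $\calW$, so its rank is at least $(2-o(1))\sqrt r$.
\end{remark}

\subsection{Completions of the diagonal}

Let $D_n$ be the space of real diagonal $n\times n$ matrices, $n\geq2$, so that $r=n$. Since $\pm I\in D_n$, every witness has $p,q\geq1$, and Proposition \ref{order} gives $\ord(A,D_n)\leq\min\{a,b\}\leq n/2$.

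Our examples are built as follows. Given injective matrices $U\in\C^{n\times a}$ and $V\in\C^{n\times b}$ with $U^*V=0$, let $A_{U,V}$ be the orthogonal projection onto $\ran U$ minus the one onto $\ran V$. By Lemma \ref{witness}, its witnesses are, up to normalization, the nonzero matrices
\begin{equation}\label{UV}
UHU^*-VKV^*\quad\text{with }H,K\geq0\text{ and zero diagonal}.
\end{equation}

\begin{proposition}\label{diag1}
If $p,q\geq1$ and $p^2+q^2\leq n+1$, there is a $D_n$-minimal matrix with a unique witness, and this witness has type $(p,q)$. Consequently, the maximum of $\ell(A,D_n)$ over the $D_n$-minimal matrices is $\lfloor\sqrt{2n+2}\rfloor$.
\end{proposition}

\begin{proof}
We choose unit vectors $u_i\in\C^p$ and $v_i\in\C^q$, $1\leq i\leq n$, such that:
\begin{enumerate}
\item the only Hermitian solutions of $\langle Hu_i,u_i\rangle=\langle Kv_i,v_i\rangle$, $1\leq i\leq n$, are the multiples of $(I_p,I_q)$;
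\item any $pq$ of the matrices $u_iv_i^*$ form a basis of $\C^{p\times q}$.
\end{enumerate}
The equations for all pairs of unit vectors have exactly the solutions in (1). Hence $p^2+q^2-1\leq n$ of them suffice, and (1) holds for some choice. Each basis condition in (2) also holds for some choice. All these conditions express the nonvanishing of real analytic functions on a connected product of spheres, so they hold simultaneously for a generic choice.

The hypotheses and $n\geq2$ give $n\geq pq+1$. By (2), the space of relations $\sum\gamma_iu_iv_i^*=0$ lies in no coordinate hyperplane, so it contains a relation with all $\gamma_i\neq0$. Let $U$ and $V$ have rows $|\gamma_i|^{1/2}u_i^*$ and $\gamma_i|\gamma_i|^{-1/2}v_i^*$. Then $U^*V=0$, and both matrices are injective by (1). By \eqref{UV} and (1), the only witness of $A_{U,V}$ is the normalization of $UU^*-VV^*$.

For the last assertion, let $l=\lfloor\sqrt{2n+2}\rfloor$, $p=\lfloor l/2\rfloor$ and $q=\lceil l/2\rceil$. Then $p^2+q^2=\lceil l^2/2\rceil\leq n+1$, and the reverse inequality is in \eqref{simple}.
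\end{proof}

For higher orders the perturbation argument of Proposition \ref{general} does not apply directly, since $D_n$ contains matrices of rank one. We replace it with the next two lemmas. For a tuple of vectors $u=(u_i)$ and a real tuple $d=(d_i)$, write $G_u(d)=\sum d_iu_iu_i^*$.

\begin{lemma}\label{generic}
Let $1\leq s\leq M$ and $m<(M-s+1)^2$. For almost every $w\in(\C^M)^m$, the matrix $G_w(d)$ has rank at least $s$ whenever $d$ has at least $s$ nonzero coordinates.
\end{lemma}

\begin{proof}
Fix the support $J$ of $d$ and the signs $\varepsilon_i$ of its coordinates. If $|J|\leq M$, the vectors $w_i$, $i\in J$, are generically independent, and the rank is $|J|$.

If $|J|>M$, they generically span $\C^M$. The map $(x_i)_{i\in J}\mapsto\sum\varepsilon_ix_ix_i^*$ is a submersion into $M_M^h(\C)$ at every spanning tuple. Indeed, its differential sends $(y_i)$ to $Y+Y^*$, where $Y=\sum\varepsilon_iy_ix_i^*$ is an arbitrary matrix. The Hermitian matrices of rank $j$ form a submanifold of codimension $(M-j)^2$. So the spanning tuples with image of rank less than $s$ have codimension at least $(M-s+1)^2>|J|$. The exceptional spanning tuples $(w_i)_{i\in J}$ are obtained from these by $|J|$ positive rescalings, and thus form a null set.
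\end{proof}

\begin{lemma}\label{stable}
Let $1\leq\nu\leq m$ and $N=\nu+\lfloor\sqrt m\rfloor$. Almost every $u\in(\C^N)^m$ has a neighbourhood such that, for all $v$ in it and all $d\in\R^m$, the matrix $G_u(d)\oplus-G_v(d)$ has at least $\nu$ nonnegative eigenvalues.
\end{lemma}

\begin{proof}
For $J\subseteq\{1,\dots,m\}$ with $|J|<\nu$, let $E_J=\{u_j:j\in J\}^\perp$. Apply Lemma \ref{generic}, with $M=N-|J|$ and $s=\nu-|J|$, to the projections of the remaining vectors onto $E_J$. By Fubini's theorem, almost every $u$ has the following property for all such $J$:
\begin{itemize}
\item[$(*)$] the vectors $u_j$, $j\in J$, are independent, and $\sum_{i\notin J}d_i|\langle\cdot,u_i\rangle|^2$ has rank at least $\nu-|J|$ on $E_J$ whenever at least $\nu-|J|$ of its coefficients are nonzero.
\end{itemize}

Fix such a $u$. Suppose that there are sequences $v^t\to u$ and $d^t$ for which the conclusion fails. Having fewer than $\nu$ nonnegative eigenvalues is an open condition, so we may assume that no coordinate of $d^t$ vanishes. Rescale so that the $\nu$-th largest of the numbers $|d_i^t|$ is $1$, and pass to a subsequence with $d_i^t\to d_i\in[-\infty,\infty]$. Put $J_\pm=\{i:d_i=\pm\infty\}$ and $J=J_+\cup J_-$. Then $|J|<\nu$, and at least $\nu-|J|$ of the finite limits are nonzero. Let $Q=\sum_{i\notin J}d_i|\langle\cdot,u_i\rangle|^2$. By $(*)$, there are subspaces $E_\pm\subseteq E_J$, of total dimension at least $\nu-|J|$, on which $\pm Q$ is positive definite.

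Choose vectors $y_j$ with $\langle y_j,u_i\rangle=\delta_{ij}$ for $i,j\in J$. On $\operatorname{span}\{y_j:j\in J_+\}\oplus E_+$ the terms indexed by $J_-$ vanish, and the form of $G_u(d^t)$ has matrix
\[
\begin{pmatrix}\operatorname{Diag}(d_j^t)_{j\in J_+}+O(1)&O(1)\\O(1)&Q|_{E_+}+o(1)\end{pmatrix}.
\]
Taking a Schur complement, we see that it is positive definite for large $t$. Thus $G_u(d^t)$ has at least $|J_+|+\dim E_+$ positive eigenvalues.

Next choose invertible matrices $C_t\to I$ with $C_tv_j^t=u_j$ for $j\in J$. The same argument applies to $-C_tG_{v^t}(d^t)C_t^*$, with $J_-$ and $E_-$. So $-G_{v^t}(d^t)$ has at least $|J_-|+\dim E_-$ positive eigenvalues for large $t$. The two numbers add up to at least $\nu$, a contradiction.
\end{proof}

\begin{theorem}\label{diag2}
For all integers $n$ and $\nu$ with $1\leq\nu\leq n/2$,
\[
\frac{n}{4(\nu+\sqrt n)}<\max\{\ell(A,D_n):\ \ord(A,D_n)\geq\nu\}\leq2+\frac{2n}{\nu+\sqrt n}.
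\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{simple}. Let $m=\lfloor n/2\rfloor$ and $N=\nu+\lfloor\sqrt m\rfloor$. Since $m+1>n/2$, it suffices to find $A$ of order at least $\nu$ with
\begin{equation}\label{goal}
2N\,\ell(A,D_n)\geq m+1 .
\end{equation}
We work in size $2m$, and append a zero row and column if $n$ is odd. If $m<N$, then \eqref{goal} is automatic, and the direct sum of $m$ copies of $\begin{psmallmatrix}0&1\\1&0\end{psmallmatrix}$ has order $m\geq\nu$.

Let $m\geq N$. For fixed $H,K\geq0$ on $\C^N$, not both zero, the equations
\begin{equation}\label{HK}
\langle Hu_i,u_i\rangle=\langle Kv_i,v_i\rangle\qquad(1\leq i\leq m)
\end{equation}
are nontrivial and involve disjoint sets of variables. They define a set of pairs $(u,v)$ of codimension at least $m$. Factoring $H$ and $K$, we see that the pairs of ranks $(p,q)$ with $\tr H+\tr K=1$ form a set of dimension at most $2N(p+q)-1$. So for almost every $(u,v)$, every nonzero positive semidefinite solution of \eqref{HK} satisfies $2N(p+q)\geq m+1$. By Fubini's theorem we can choose a pair with this property such that $u$ and $v$ both span $\C^N$ and satisfy the conclusion of Lemma \ref{stable}.

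Let $U$ have $u_i^*$ as its rows $i$ and $m+i$, and let $V$ have $v_i^*$ and $-v_i^*$ as the same rows. Then $U$ and $V$ are injective and $U^*V=0$. Put $A=A_{U,V}$. For $W\in D_{2m}$, the operator $\widehat W$ is congruent to $G_u(d)\oplus-G_v(d)$, where $d_i=W_{ii}+W_{m+i,m+i}$. By Proposition \ref{order}, $A$ has order at least $\nu$. The zero diagonal condition in \eqref{UV} is \eqref{HK}, and this proves \eqref{goal}.
\end{proof}

\subsection{Max-min formulas}

Faber, Liesen and Tich\'y \cite{FLT} study when the distance from a matrix to a subspace equals the associated max-min value. Replacing every matrix by the direct sum of $k$ copies of itself amounts to testing on matrices with $k$ columns instead of vectors. Theorem \ref{main} bounds the number of copies required. In the next statement, the case $\nu=1$ covers the nonzero residual $Y$ of any best approximation.

\begin{corollary}\label{maxmin}
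Let $\calX\subseteq\C^{m\times n}$ be a real subspace of dimension $r$, and let $Y\neq0$ be such that every matrix in $Y+\calX$ has at least $\nu\geq1$ singular values greater than or equal to $\|Y\|$. If $k$ is a positive integer with $k(k+2\nu)>r$, then
\[
\min_{X\in\calX}\|Y+X\|=\max_{V\in\C^{n\times k},\ \|V\|_F=1}\ \min_{X\in\calX}\|(Y+X)V\|_F .
\]
\end{corollary}

\begin{proof}
The left side equals $\|Y\|$ and is at least the right side. Let $E=\ker(Y^*Y-\|Y\|^2I)$, and let $H_X$ be the compression of $Y^*X+X^*Y$ to $E$. The perturbation formula for $(Y+tX)^*(Y+tX)$ shows that each $H_X$ has at least $\nu$ nonnegative eigenvalues. Hence $I_E$ has order at least $\nu$ relative to $\{H_X:X\in\calX\}$, a space of dimension at most $r$. Theorem \ref{main} gives a witness $VV^*$, where $V$ has $k$ columns in $E$ and $\|V\|_F=1$. Then
\[
\|(Y+X)V\|_F^2=\|Y\|^2+\tr(VV^*H_X)+\|XV\|_F^2\geq\|Y\|^2
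\]
for all $X\in\calX$.
\end{proof}

\begin{remark}
No fixed $k$ works for all subspaces. Let $Y=I_{k+1}$ and let $\calX$ be the traceless Hermitian matrices, so that $\nu=1$ and $r=k(k+2)$. The left side in Corollary \ref{maxmin} is $1$. The right side is $0$, since for each $V$ some $X\in\calX$ equals $-I$ on $\ran V$. The same holds for the complex span of $\calX$. In particular, the equality after doubling announced in the abstract of the preprint \cite{FLT}, read as the case $k=2$, requires an additional hypothesis. Corollary \ref{maxmin} supplies one, namely $r\leq4\nu+3$.
\end{remark}

\end{document}
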